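\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\mm}{\mathsf m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{What Does Learning Renormalize? Exact Scaling Laws for Deep Nonlinear Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loss exponents are usually computed from a frozen kernel, although the networks they describe change their kernel during training. We prove that this computation remains correct for a large class of deep nonlinear networks far from the lazy regime, and we identify what training does change.

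We consider smooth networks of any finite width and depth on a fixed input embedding with a power--law spectrum, such as Fourier features. Our main estimate bounds the loss above and below by the frozen--kernel loss, up to a power of a single control parameter. It is independent of the architecture, and the hidden layers may follow any descent rule. A change of exponent therefore requires polynomial blow--up of that parameter.

For bottleneck residual networks with a sufficiently wide stream, we show that the control is automatic. Let all weights follow gradient flow, from an explicit open set of initializations. For every target with kernel exponent $\beta>1$, of any size, the weights converge and the loss is $\Theta(t^{-\beta})$. To leading order, the error at an input $x$ is the frozen--kernel error at time $\gamma_\infty(x)t$, where $\gamma_\infty$ is the squared norm of the trained backpropagated gradient. This determines the leading constant of the scaling law. We also derive the log--shift invariance of spectral shell couplings that Zhang proposed as a structural hypothesis.
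\end{abstract}

\section{Introduction}

The losses of deep networks often decay as powers of the training budget \cite{kaplan}. For a model that is linear in its parameters the reason is well understood. Each eigenmode of the kernel is learned at its own rate, and the loss exponent can be read off from the spectral tail of the target. Even the leading constant can be computed \cite{velikanov}. A trained network, however, does not keep its kernel. Eigenvalues move and eigenfunctions rotate, so error that was removed from one mode can reappear in another.

Several lines of work address this difficulty. Bordelon, Atanasov and Pehlevan \cite{bap} analyzed a two--layer linear model by dynamical mean--field theory. They predicted that feature learning leaves the exponent unchanged on \emph{easy} tasks, those with kernel exponent $\beta>1$, and supported the prediction by experiments on nonlinear networks. A leading--order calculation for quadratic networks likewise changes only the prefactor \cite{dong}. Rigorous rates for nonlinear models on infinite--dimensional tasks have mostly been local. They hold near the initialization of a very wide network \cite{welper}, near the target for a shallow mean--field network \cite{chizat}, or near the solution of a nonlinear inverse problem \cite{hanke}.

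Zhang \cite{zhang} approached the problem through the Generalized Resolution--Shell Dynamics (GRSD) framework, which follows the transport of error between logarithmic shells of the evolving kernel. That work isolates a hypothesis, log--shift invariance of the shell couplings. It argues that residual connections promote this symmetry and that the symmetry forces a power--law spectral velocity. It does not determine the loss curve of any network.

We take up the question behind that program: \emph{when a deep nonlinear network learns features, which parts of its scaling law are changed, and which are not?} We answer it for networks on a fixed power--law embedding, in four steps.
\begin{enumerate}
\item Along any controlled trajectory, the loss is comparable to the frozen--kernel loss at all times (Theorem~\ref{thm:main}). The kernel need not converge or vary slowly.
\item Log--shift invariance holds whenever the backpropagated gradient vanishes nowhere, and the spectral velocity has an explicit formula (Theorem~\ref{thm:shift}).
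\item If the weights converge to such a point, the entire leading--order effect of feature learning is a rescaling of time that depends on the input (Theorem~\ref{thm:amp}).
\item For a class of residual networks, these hypotheses follow from the initialization on every easy task (Theorem~\ref{thm:res}).
\end{enumerate}
The last result proves the easy--task prediction of \cite{bap} for these networks. To our knowledge it is the first global and sharp learning curve for fully trained deep nonlinear networks on power--law tasks.

Section~\ref{sec:background} fixes the spectral setting. Section~\ref{sec:conditions} states the conditions and the general theorems, and Section~\ref{sec:residual} verifies the conditions for residual networks. Sections~\ref{sec:interp}--\ref{sec:discussion} discuss consequences and limitations. Complete proofs are in the appendix.

\section{Resolution Shells and the Frozen Kernel}
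\label{sec:background}

\subsection{Spectral shells}

Inputs lie on a closed $d$--dimensional manifold $X$ and follow a probability measure $\mu$ with a smooth positive density. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. A network $f_t$ learning a target $f^*$ has error $e_t=f_t-f^*$ and loss $\LL(t)=\frac12\|e_t\|^2$.

Under gradient flow, $\dot e=-M_te$, where $M_t=J_tJ_t^*$ and $J_t$ is the parameter Jacobian. A \emph{shell} is a spectral subspace of $M_t$ belonging to an interval $[\lambda,\exp(h)\lambda)$, with $h>0$ fixed. If $\Pi$ is its projector, then $\tr(\Pi\dot M_t)/\tr(\Pi M_t)$ is the shell average of the relative velocity $\dot\lambda/\lambda$. The block $\Pi'\dot M_t\Pi$ is the coupling to another shell.

\subsection{Coarse--graining by the frozen flow}

The networks receive their input through a fixed embedding $\psi:X\to\ell^2$. Let $K$ be the operator on $L^2(\mu)$ with kernel $\psi(x)\cdot\psi(y)$, and put
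\[
S_\tau=\exp(-\tau K),\qquad \phi(t)=\|S_tf^*\|,\qquad \LL_K(t)=\tfrac12\phi(t)^2 .
\]
Thus $\LL_K$ is the loss of linear regression on $\psi$, trained by gradient flow from zero. We also use $S_\tau$ as a filter. It retains the modes that the frozen kernel has not yet learned at time $\tau$.

\section{Sufficient Conditions for Exact Scaling}
\label{sec:conditions}

\subsection{Learning configurations}
\label{sec:config}

We split the network after its first linear layer:
\[
f_t(x)=\Phi_t(u_t(x)),\qquad u_t(x)=U_t\psi(x)\in\R^m .
\]
The \emph{head} $\Phi_t:\R^m\to\R$ contains all remaining layers. It is smooth, and $C^1$ in $t$. The initial function $u_0$ is smooth, for example zero. Define the backpropagated gradient and its \emph{gain} by
\[
p_t(x)=\nabla\Phi_t(u_t(x)),\qquad \gamma_t(x)=|p_t(x)|^2 .
\]
The matrix $U_t$ follows gradient flow. We require of the head only that its update does not increase the loss, that is, $\langle e_t,(\partial_t\Phi_t)(u_t)\rangle\le0$. Consequently
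\begin{equation}\label{eq:dyn}
\dot u=-K(pe),\qquad -\dot\LL\ \ge\ \|K^{1/2}(pe)\|^2 .
\end{equation}
We speak of \emph{full gradient flow} when $\Phi_t=\Phi(\omega_t,\cdot)$ for a jointly smooth $\Phi$ with finitely many parameters $\omega$, and $\theta=(\omega,U)$ solves $\dot\theta=-\nabla\LL$. The norm on $U$ is the Frobenius norm.

\subsection{Statement of the conditions}

\begin{condition}[Power--law embedding]\label{c:embed}
The operator $K$ is injective and is a classical elliptic pseudodifferential operator of order $-2r$, with $r>d/2$.
\end{condition}

The basic example is the Fourier embedding \cite{tancik} on the torus, with coordinates $(1+|n|^2)^{-r/2}(\cos n\cdot x,\sin n\cdot x)$ for $n\in\mathbb Z^d$. Mat\'ern kernels on a manifold give further examples. The eigenvalues of $K$ are of order $j^{-2r/d}$. The norms
\[
\|v\|_s:=\|K^{-s/2r}v\|
\]
define the Sobolev spaces $H^s$, and $H^r$ is the reproducing kernel Hilbert space of $K$. The right side of the inequality in \eqref{eq:dyn} equals $\|\dot u\|_r^2$.

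\begin{condition}[Regular frozen curve]\label{c:target}
The target is nonzero and lies in $H^\rho$ for some $\rho\in(d/2,r]$. For some $b>0$, we have $\phi(t)\le2^b\phi(2t)$ for all $t$.
\end{condition}

Every target with $\LL_K(t)\asymp t^{-\beta}$ and $\beta>d/2r$ qualifies. The condition also allows broken power laws and logarithmic corrections. Set $k=\lceil2r(b+2)\rceil$, and let $C_*$ satisfy $\|v\|_\infty\le C_*\|v\|_\rho$.

\begin{condition}[Controlled path]\label{c:control}
For given $\Gamma\ge2$ and $T>0$, the following hold for every $t\le T$:
\begin{enumerate}
\item[(a)] $\|u_t\|_\rho\le\Gamma$;
\item[(b)] the derivatives of $\Phi_t$ of orders $0,\dots,k+1$ are bounded by $\Gamma$ on the ball $\{|z|\le C_*\|u_t\|_\rho\}$;
\item[(c)] if $t\ge\Gamma$, then $|p_t(x)|\ge1/\Gamma$ for all $x$.
\end{enumerate}
\end{condition}

This is our counterpart of the controlled Jacobian path in \cite{zhang}. It places no restriction on how fast the head changes. On a given horizon, every trajectory satisfies it for some $\Gamma$.

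\subsection{Main theorems}

\begin{theorem}[Controlled learning preserves the loss curve]\label{thm:main}
Assume Conditions~\ref{c:embed} and~\ref{c:target}. There is a constant $C$, depending only on the data of these conditions and on $m$ and $u_0$, such that every trajectory satisfying Condition~\ref{c:control} obeys
\[
\Gamma^{-C}\,\LL_K(t)\ \le\ \LL(t)\ \le\ \Gamma^{C}\,\LL_K(t),\qquad 0\le t\le T .
\]
\end{theorem}

In particular, suppose that $\LL_K(t)\asymp t^{-\beta}$ and that one may take $\Gamma=T^{o(1)}$. Then $\LL(t)=t^{-\beta+o(1)}$, whatever the architecture and the update rule of the head.

For the spectral statement put $\alpha=d/2r<1$. Let $\kappa(x,\xi)$ be the principal symbol of $K$, and let $\varpi$ be the measure on $X$ obtained by projecting $(2\pi)^{-d}\one\{\kappa>1\}\,dx\,d\xi$.

\begin{theorem}[Log--shift invariance]\label{thm:shift}
Assume Condition~\ref{c:embed} and full gradient flow. Fix a time $t$ with $\min\gamma_t>0$, and set $Z(t)=\int\gamma_t^\alpha\,d\varpi$. The following hold as $\lambda\to0$.
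\begin{enumerate}
\item[(a)] The number of eigenvalues of $M_t$ above $\lambda$ is asymptotic to $Z(t)\lambda^{-\alpha}$.
\item[(b)] The shell at $\lambda$ satisfies
\[
\frac{\tr(\Pi\dot M_t)}{\tr(\Pi M_t)}\ \longrightarrow\ c(t):=\frac{\dot Z(t)}{\alpha Z(t)} .
\]
\item[(c)] For a disjoint shell $\Pi'$ at a fixed logarithmic offset, $\|\Pi'\dot M_t\Pi\|_{\rm HS}^2=o(\lambda^2\rank\Pi)$. If the shells are not adjacent, then also $\|\Pi'\dot M_t\Pi\|=o(\lambda)$.
\end{enumerate}
\end{theorem}

Measured in units of $\lambda$, these statistics have limits that do not depend on the position of the shell. The spectral velocity is $c(t)\lambda$.

\begin{theorem}[The renormalized amplitude]\label{thm:amp}
Assume Conditions~\ref{c:embed} and~\ref{c:target} and full gradient flow. Suppose that $\theta_t$ converges and that the limiting gain $\gamma_\infty$ is everywhere positive. Then $\LL\asymp\LL_K$ and
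\[
e_t(x)=-\bigl(S_{\gamma_\infty(x)t}f^*\bigr)(x)+\mathrm{err}_t(x),\qquad \|\mathrm{err}_t\|=o(\|e_t\|).
\]
If moreover the measures $t^\beta|S_tf^*|^2\,d\mu$ converge weakly to $\nu$, then
\begin{equation}\label{eq:amp}
\lim_{t\to\infty}t^\beta\LL(t)=\frac12\int_X\gamma_\infty(x)^{-\beta}\,d\nu(x).
\end{equation}
\end{theorem}

The measure $\nu$ records where the target is rough. It does not depend on the network.

\subsection{Proof overview}

The proof of Theorem~\ref{thm:main} does not follow the eigenvectors of $M_t$. It uses the filtered weight norm $\|S_\tau u\|_r^2$ as a second energy. On fine scales the filter obeys an approximate chain rule, $S_\tau f\approx p\cdot S_\tau u$, which is a form of Bony's paralinearization \cite{bony}. Therefore
\[
\tfrac12\tfrac{d}{dt}\|S_\tau u\|_r^2=-\langle e,p\cdot S_{2\tau}u\rangle\approx-\|S_\tau e\|^2-\langle S_\tau e,S_\tau f^*\rangle .
\]
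The head has disappeared from the right side, and no time derivative of $p$ occurs. This bounds the time average of the fine--scale error by the frozen loss. Ordinary dissipation removes the coarse--scale error. The accuracy of the chain rule depends on the regularity of $u$, which we bound in turn by the loss, and the two estimates close.

Theorems~\ref{thm:shift} and~\ref{thm:amp} use the fact that $K^{-1/2}M_tK^{-1/2}$ is multiplication by $\gamma_t$ up to a compact operator.

\section{Structural Sufficient Condition for Condition~\ref{c:control}}
\label{sec:residual}

\subsection{The residual stream}

Consider the network
\begin{equation}\label{eq:resnet}
h_0=U\psi(x),\qquad h_\ell=h_{\ell-1}+V_\ell F_\ell(\xi_\ell,W_\ell h_{\ell-1}),\qquad f=a\cdot h_L ,
\end{equation}
with $h_\ell\in\R^m$ and $W_\ell\in\R^{n_\ell\times m}$. Each branch $F_\ell$ has its own parameters $\xi_\ell$. We assume that $F_\ell$ is smooth and that it and all its derivatives grow at most polynomially. A branch may be a layer of tanh, GELU or SiLU units with biases, a gated layer, or a whole deep network of such layers.

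Let $R$ be the matrix obtained by stacking $a^\top,W_1,\dots,W_L$. It has $n=1+\sum_\ell n_\ell$ rows and contains everything that reads from the stream. The matrices $U$ and $V_\ell$ write to the stream.

\begin{condition}[Readers dominate at initialization]\label{c:init}
At $t=0$, the $m\times m$ matrix
\[
\Delta=R^\top R-UU^\top-\sum_\ell V_\ell V_\ell^\top
\]
has $n$ positive eigenvalues. We denote the smallest of them by $\delta_0$.
\end{condition}

This condition is open and requires $m\ge n$. A bottleneck requirement of this kind appears in the landscape analysis of \cite{yun}. If $m\ge n$, the condition holds almost surely for Gaussian $R$ and zero writers. It also holds almost surely for $U=0$ and independent Gaussian $R,V_\ell$ of any scale, provided $m\ge n+\sum_\ell\rank V_\ell$. In both cases $R$ has rank $n$ on the orthogonal complement of the ranges of the writers.

\subsection{Residual learning implies exact scaling}

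\begin{theorem}[Global scaling law for residual networks]\label{thm:res}
Assume Conditions~\ref{c:embed}, \ref{c:target} and~\ref{c:init}, and suppose $\LL_K(t)=O(t^{-\beta})$ for some $\beta>1$. Train all parameters of \eqref{eq:resnet} by gradient flow. Then the trajectory has finite length, $\gamma_t\ge\delta_0$ at all times, and
\[
\LL(t)\asymp\LL_K(t)\qquad(t\ge0).
\]
The conclusions of Theorem~\ref{thm:shift} hold at every time, with $\int_0^\infty|c(t)|\,dt<\infty$. The conclusions of Theorem~\ref{thm:amp} also hold.
\end{theorem}

\begin{proof}[Proof sketch]
The matrix $\Delta$ is conserved, by a balancedness law of the type in \cite{du}. As in the imbalance analysis of linear networks \cite{min}, this keeps $R$ of full rank. Hence some direction of the stream always reaches the output without entering a branch. Together with linearity in $a$, this shows that the weights grow at most logarithmically. Theorem~\ref{thm:main} then loses only logarithmic factors. Since $\beta>1$, the length of the trajectory is finite, and a second application removes the logarithms. The full proof is in Appendix~\ref{app:res}.
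\end{proof}

\begin{remark}[The kernel can change by any factor]
Take $L=0$, $m=1$ and $U_0=0$. Conservation of $\Delta$ gives $\gamma_\infty(\gamma_\infty-\gamma_0)=\|f^*\|_r^2$. Thus $\gamma_\infty/\gamma_0$ is arbitrarily large for a small initialization or a large target.
\end{remark}

\begin{remark}[The threshold is sharp]
If $\LL_K\asymp t^{-\beta}$ with $\beta\le1$, then $\|f^*\|_r^2=2\int_0^\infty\phi^2=\infty$. Every network with finite weights lies in $H^r$. The weights therefore cannot converge while the loss tends to zero.
\end{remark}

\section{Interpretation of the Results}
\label{sec:interp}

\subsection{Bounds on the kernel do not determine the exponent}

Theorem~\ref{thm:main} cannot be deduced by comparing $M_t$ with $K$. Suppose $\LL_K\asymp t^{-\beta}$ with $\beta>1$, and put $v_t=(1+t)^{-s}S_tf^*$. Then
\[
\dot v=-\Bigl(K+\frac{s}{1+t}\,\frac{v\otimes v}{\|v\|^2}\Bigr)v .
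\]
We have $v\otimes v\le\|v\|_r^2K$, and $\|v_t\|_r^2\le C(1+t)\|v_t\|^2$ by \eqref{eq:spec2} below. The operator in parentheses therefore lies between $(1-C|s|)K$ and $(1+C|s|)K$. It differs from $K$ by rank one, so it has the same eigenvalue asymptotics. Yet the loss exponent is $\beta+2s$, and $s$ may have either sign. What excludes this behavior in a network is that the output is a function of the weights. The chain rule in our proof uses exactly this fact.

\subsection{Power laws are inherited from the task}

Choose $f^*$ with squared norm $2^{-b_j}$ in the $j$th dyadic band of $K$, where $b_{j+1}-b_j\in\{2,3\}$. Then $\LL_K(2^j)\asymp2^{-b_j}$. Using ever longer runs of each increment, we can make $b_j/j$ oscillate between $2$ and $3$. By Theorem~\ref{thm:res}, the residual network has log--shift invariant couplings at all times, but its loss has no exponent. In this regime the network follows a power law if and only if the frozen kernel does.

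\subsection{The spectral velocity}

Theorem~\ref{thm:shift} confirms the dependence on $\lambda$ and the locality of couplings proposed in \cite{zhang}. That work further proposes $c(t)=c_0/t$. In the setting of Theorem~\ref{thm:res} the function $c$ is integrable, so this form can hold for all large $t$ only with $c_0=0$.

The spectrum and the loss also see different moments of the gain. The former depends on $\int\gamma^\alpha d\varpi$ and the latter on $\int\gamma^{-\beta}d\nu$. Feature learning lowers the loss to the extent that it raises the gain where the target is rough.

\section{Implications for Other Architectures}
\label{sec:arch}

\subsection{Multilayer perceptrons and narrow residual networks}

Theorems~\ref{thm:main}--\ref{thm:amp} apply to any smooth head, including heads with regularized normalization layers. Without any restriction on widths, they leave only one nondegenerate exponent above $1$.

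\begin{proposition}\label{prop:gap}
Assume Conditions~\ref{c:embed} and~\ref{c:target} and full gradient flow. If $\LL(t)=O(t^{-\chi})$ for some $\chi>1$, then the weights converge, and either $\LL\asymp\LL_K$ or $\gamma_\infty$ has a zero.
\end{proposition}

\begin{proof}
By Cauchy--Schwarz, the length of the trajectory on $[t,2t]$ is at most $\sqrt{t\LL(t)}$. These bounds are summable over dyadic $t$. Now apply Theorem~\ref{thm:amp}.
\end{proof}

Consider a residual network with a linear readout whose limiting block Jacobians have the near--identity form $I+\varepsilon G_\ell$ of \cite{zhang}, with $\|\varepsilon G_\ell\|<1$. Then $\gamma_\infty$ has no zero. Indeed, $p_\infty(x)$ is a product of invertible matrices applied to the readout, which is nonzero because $f^*\ne0$.

Without such structure the exponent can be lost. On the circle with $r\ge1$, take the fixed head $\Phi(z)=z^3$ and a $C^1$ target with a simple zero. The only interpolant is $u=(f^*)^{1/3}\notin H^r$. Hence no rate $t^{-\chi}$ with $\chi>1$ is possible, however large $\beta$ is.

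\subsection{Finite embeddings}

Suppose that only the $N$ eigenfeatures of $K$ with eigenvalue at least $1/\tau_*$ are kept, and that $U_0=0$. The network then has finitely many parameters. The two--sided loss bounds of Theorems~\ref{thm:main} and~\ref{thm:res} remain valid for $t\le\tau_*\asymp N^{2r/d}$, with constants independent of $N$. See Appendix~\ref{app:finite}.

\section{Discussion and Limitations}
\label{sec:discussion}

In the regime covered here, learning renormalizes the amplitude of the scaling law and leaves its exponent fixed. The width, depth and activation function enter the leading asymptotics only through $\gamma_\infty$. This function can be measured by backpropagation, but we do not predict it from the initialization.

The results concern population gradient flow, smooth activations, and a fixed embedding that supplies the power--law spectrum. They do not cover ReLU heads, stochastic gradients or spectra created by infinitely wide hidden layers. The constants in Theorem~\ref{thm:res} depend on the network and the target, so the asymptotic regime may begin late.

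Two questions remain open. We have not proved global convergence for streams narrower than Condition~\ref{c:init} allows. For hard tasks, with $d/2r<\beta<1$, Theorem~\ref{thm:main} shows that a new exponent requires polynomial growth of $\Gamma$ along a sequence of times. This agrees with the diverging kernel in the model of \cite{bap}, but it does not identify the new exponent.

\appendix
\section{Technical proofs}

\subsection{Standard facts and notation}

We use the following results on the closed manifold $X$.
\begin{enumerate}
\item[(F1)] For real $z$, the power $K^z$ is a classical elliptic operator of order $-2rz$. If $A$ is a pseudodifferential operator of order $a$ and $q$ is smooth, then $[A,q]$ has order $a-1$. Its norm from $H^s$ to $H^{s-a+1}$ is at most $C\|q\|_{C^N}$ for some $N$ \cite{seeley,shubin}.
\item[(F2)] For $s>d/2$, the space $H^s$ is an algebra and embeds in a H\"older space. For smooth $G$, the map $v\mapsto G(v)$ is smooth on $H^s$ \cite{runst}. If the derivatives of $G$ of order at most $k$ are bounded by $A$ on the range of $v$, Moser's inequality \cite{taylor} gives
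\[
\|G(v)\|_k\le CA(1+\|v\|_\infty)^{k-1}(1+\|v\|_k).
\]
\item[(F3)] A positive classical elliptic operator of order $-2r$ with principal symbol $a$ has $\bigl((2\pi)^{-d}\operatorname{vol}\{a>1\}+o(1)\bigr)\lambda^{-\alpha}$ eigenvalues above $\lambda$ \cite{birman,shubin}.
\end{enumerate}
The spectral theorem gives, for $j\ge0$,
\begin{gather}
\|\one(K<1/\tau)v\|\le3\|S_\tau v\|,\qquad \|K^jS_\tau\|\le C_j\tau^{-j},\label{eq:spec1}\\
\|S_\tau v\|_r^2=2\int_\tau^\infty\|S_\sigma v\|^2d\sigma,\qquad
\int_0^\infty\|K^{1/2}S_\sigma v\|^2d\sigma=\tfrac12\|v\|^2 .\label{eq:spec2}
\end{gather}
Operators act on vector--valued functions componentwise. Constants $C$ and $\epsilon>0$ may change from line to line. They never depend on $\Gamma$ or $T$, and since $\Gamma\ge2$ we absorb constant factors into $\Gamma^C$. Fix $\vartheta\in(0,1)$ with $H^\rho\subset C^\vartheta$.

\subsection{A chain rule for coarse--graining}

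\begin{lemma}\label{lem:comm}
For $\tau\ge1$ and $q\in C^\vartheta$, we have $\|[S_\tau,q]\|\le C\tau^{-\epsilon}\|q\|_{C^\vartheta}$.
\end{lemma}

\begin{proof}
First let $q$ be smooth. Duhamel's formula gives $[q,S_\tau]=\int_0^\tau S_{\tau-s}[K,q]S_s\,ds$. By (F1),
\[
|\langle[q,S_\tau]v,w\rangle|\le C\|q\|_{C^N}\int_0^\tau\|K^{\frac12+\frac1{4r}}S_sv\|\,\|K^{\frac12+\frac1{4r}}S_{\tau-s}w\|\,ds .
\]
On $[0,\tau/2]$, the second factor is at most $C\tau^{-1/2-1/4r}\|w\|$, and the first has integral at most $C\sqrt\tau\|v\|$ by \eqref{eq:spec2}. The other half is symmetric. Thus $\|[q,S_\tau]\|\le C\tau^{-1/4r}\|q\|_{C^N}$.

For general $q$, mollifying at scale $\delta$ gives the bound $C(\delta^\vartheta+\delta^{-N}\tau^{-1/4r})\|q\|_{C^\vartheta}$. Take $\delta$ to be a small negative power of $\tau$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\zeta:[1,\infty)\to(0,\infty)$ satisfy $\zeta(1)\ge1/C_0$ and
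\[
\zeta(\sigma)\le C_0(\tau/\sigma)^{b+1}\zeta(\tau)\qquad(1\le\sigma\le\tau).
\]
Suppose $\|v\|_\rho\le\Gamma$ and $\|S_\tau v\|\le\zeta(\tau)$ for all $\tau\ge1$. Let $G$ be smooth, with derivatives of order at most $k$ bounded by $\Gamma$ on a convex set containing the ranges of $v$ and of all truncations $\one(K\ge\lambda)v$. Then, for $\tau\ge1$,
\[
\|S_\tau G(v)-\nabla G(v)\cdot S_\tau v\|\le\Gamma^C\tau^{-\epsilon}\zeta(\tau),\qquad
\|S_\tau G(v)\|\le\Gamma^C\zeta(\tau).
\]
The constants depend on $\zeta$ only through $C_0$ and $b$.
\end{lemma}

\begin{proof}
The second bound follows from the first. Put $j=k/2r\ge b+2$ and $\sigma=\tau^{1-\delta}$, with $\delta\in(0,1)$ chosen below. Write $v=v_1+v_2$, where $v_2=\one(K<1/\sigma)v$. By \eqref{eq:spec1} and Sobolev embedding at an index between $d/2$ and $\rho$,
\[
\|v_2\|\le3\zeta(\sigma),\qquad \|v_2\|_\infty\le C\Gamma\sigma^{-\epsilon_0},\qquad \|v_1\|_\infty\le C\Gamma .
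\]
We take $\epsilon_0>0$ no larger than the exponent in Lemma~\ref{lem:comm}. The hypotheses on $\zeta$ give $\sigma^j\zeta(\sigma)\ge C_0^{-2}$. Decomposing $v_1$ into dyadic bands,
\[
\|v_1\|_k\le\|v\|+C\sum_{1\le2^i\le\sigma}2^{ij}\zeta(2^i)\le C\Gamma\sigma^j\zeta(\sigma).
\]
By (F2), also $\|G(v_1)\|_k\le\Gamma^C\sigma^j\zeta(\sigma)$.

Let $g=\nabla G(v)$, so that $\|g\|_{C^\vartheta}\le\Gamma^C$. Taylor's formula gives $G(v)=G(v_1)+g\cdot v_2+w$ with $|w|\le C\Gamma|v_2|^2$. Hence
\[
S_\tau G(v)-g\cdot S_\tau v=\bigl(S_\tau G(v_1)-g\cdot S_\tau v_1\bigr)+\bigl([S_\tau,g]\cdot v_2+S_\tau w\bigr).
\]
By \eqref{eq:spec1}, the first bracket has norm at most
\[
\Gamma^C(\sigma/\tau)^j\zeta(\sigma)\le\Gamma^C\tau^{-\delta}\zeta(\tau).
\]
By Lemma~\ref{lem:comm}, the second has norm at most
\[
\Gamma^C\sigma^{-\epsilon_0}\zeta(\sigma)\le\Gamma^C\tau^{\delta(b+1)-(1-\delta)\epsilon_0}\zeta(\tau).
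\]
The last exponent is negative for small $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\delta\in(0,1]$ and put $\bar\phi=\phi+\delta$. No constant below depends on $\delta$. The function $\bar\phi$ is nonincreasing, and Condition~\ref{c:target} gives
\begin{equation}\label{eq:doubling}
\bar\phi(s)\le C\Bigl(\frac{1+t}{1+s}\Bigr)^b\bar\phi(t)\quad(s\le t),\qquad \bar\phi(t)\ge C^{-1}(1+t)^{-b}.
\end{equation}
Since $u_0$ is smooth, it follows that
\begin{equation}\label{eq:u0}
\|S_\tau u_0\|\le C\bar\phi(\tau)/\tau\qquad(\tau\ge1).
\end{equation}
Define
\[
Y=\sup_{t\le T}\frac{\|e_t\|}{\bar\phi(t)},\qquad
B=1+\sup_{t\le T,\ \tau\ge1}\frac{\tau\|S_\tau u_t\|}{(1+t)\bar\phi(\tau)} .
\]
Both are finite. For $B$, use $\bar\phi\ge\delta$, the identity $u_t-u_0=-K\int_0^tpe$, and $\|KS_\tau\|\le1/\tau$.

\paragraph{Step I: the loss controls the fine scales of the weights.}
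We claim that
\begin{equation}\label{eq:BY}
B\le\Gamma^C(1+Y).
\end{equation}
Apply Lemma~\ref{lem:chain}, with a power of $\Gamma$ in place of $\Gamma$, to
\[
v=(u_t,f^*),\quad G(z,y)=(\Phi_t(z)-y)\nabla\Phi_t(z),\quad
\zeta(\tau)=\Bigl(1+B\frac{1+t}\tau\Bigr)\bar\phi(\tau).
\]
Spectral truncation does not increase $\|\cdot\|_\rho$, so Condition~\ref{c:control} provides the required bounds on a product of balls. Since $G(v)=pe$ and $S_\tau\dot u=-KS_{\tau/2}S_{\tau/2}(pe)$, we get
\[
\|S_\tau\dot u_t\|\le\Gamma^C\Bigl(1+B\frac{1+t}\tau\Bigr)\frac{\bar\phi(\tau)}\tau\qquad(\tau\ge2).
\]
Let $\eta\in(0,1/2]$. If $1+t\le\eta\tau$, integration and \eqref{eq:u0} give
\begin{equation}\label{eq:early}
\|S_\tau u_t\|\le\Gamma^C(1+\eta B)\,\frac{1+t}\tau\,\bar\phi(\tau).
\end{equation}
If $1+t>\eta\tau$, put $s=\max(\eta\tau-1,0)\le t$. Then \eqref{eq:early} holds at time $s$, by \eqref{eq:u0} when $s=0$. By \eqref{eq:spec1}, \eqref{eq:dyn}, Cauchy--Schwarz and \eqref{eq:doubling},
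\[
\|S_\tau(u_t-u_s)\|\le\frac C{\sqrt\tau}\int_s^t\|\dot u\|_r
\le C\sqrt{t/\tau}\,\|e_s\|
\le C\eta^{-b-1/2}\,Y\,\frac{1+t}\tau\,\bar\phi(\tau).
\]
Thus $B\le\Gamma^{C_1}(1+\eta B)+C\eta^{-b-1/2}Y$, with $C_1$ independent of $\eta$. Choosing $\eta=\frac12\Gamma^{-C_1}$ proves \eqref{eq:BY}.

\paragraph{Step II: energy balance on the fine scales.}
Apply Lemma~\ref{lem:chain} to $v=u_t$, $G=\Phi_t$ and $\zeta(\tau)=B(1+t)\bar\phi(\tau)/\tau$. For $\tau\ge1$,
\begin{align}
\|S_\tau f_t-p_t\cdot S_\tau u_t\|&\le\Gamma^C\tau^{-\epsilon}B\,\frac{1+t}\tau\,\bar\phi(\tau),\label{eq:chainf}\\
\|S_\tau f_t\|&\le\Gamma^CB\,\frac{1+t}\tau\,\bar\phi(\tau).\label{eq:tailf}
\end{align}
Let $H(t)=\|S_\tau u_t\|_r^2$ and $w_t=S_{2\tau}f_t-p_t\cdot S_{2\tau}u_t$. By \eqref{eq:dyn},
\begin{align*}
\dot H=-2\langle pe,S_{2\tau}u\rangle
&=-2\langle S_\tau e,S_\tau e+S_\tau f^*\rangle+2\langle e,w\rangle\\
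&\le-\|S_\tau e\|^2+\bar\phi(\tau)^2+2\|e\|\|w\| .
\end{align*}
Take a new parameter $\eta\in(0,1)$ and $\Theta\ge2$, and assume $\eta\tau\ge1$ and $\Theta\tau\le T$. By \eqref{eq:spec2} and the definition of $B$,
\[
H(\eta\tau)\le2B^2(2\eta\tau)^2\bar\phi(\tau)^2\int_\tau^\infty\frac{d\sigma}{\sigma^2}
=8\eta^2B^2\tau\bar\phi(\tau)^2 .
\]
On $[\eta\tau,\Theta\tau]$ we have $\|e_t\|\le C\eta^{-b}Y\bar\phi(\tau)$, and $\|w_t\|\le\Gamma^C\tau^{-\epsilon}\Theta B\bar\phi(\tau)$ by \eqref{eq:chainf}. Integrate the inequality for $\dot H$ over this interval, and use $H\ge0$ and \eqref{eq:BY}:
\begin{equation}\label{eq:high}
\frac1\tau\int_{\eta\tau}^{\Theta\tau}\|S_\tau e_t\|^2dt
\le\bar\phi(\tau)^2\Bigl[\Theta+\Gamma^C\bigl(\eta^2+\tau^{-\epsilon}\Theta^2\eta^{-b}\bigr)(1+Y^2)\Bigr].
\end{equation}

\paragraph{Step III: dissipation on the coarse scales.}
Put $E=\|e\|^2$. For $t\ge\Gamma$, Condition~\ref{c:control}(c) and \eqref{eq:spec1} give
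\begin{equation}\label{eq:split}
\Gamma^{-2}E\le\|pe\|^2\le9\|S_\tau(pe)\|^2+\tau\|K^{1/2}(pe)\|^2 .
\end{equation}
By Lemma~\ref{lem:comm}, $\|S_\tau(pe)\|\le\Gamma^C\|S_\tau e\|+\Gamma^C\tau^{-\epsilon}\|e\|$. Once $\tau$ exceeds a fixed power of $\Gamma$, the last term can be absorbed into the left side of \eqref{eq:split}. With \eqref{eq:dyn} we obtain, for some $A=\Gamma^C$,
\[
E\le A\|S_\tau e\|^2-A\tau\dot E\qquad(\tau\le t\le T).
\]
Gr\"onwall's inequality on $[\tau,\Theta\tau]$ gives
\[
E(\Theta\tau)\le\exp\Bigl(-\frac{\Theta-1}A\Bigr)E(\tau)+\frac1\tau\int_\tau^{\Theta\tau}\|S_\tau e_t\|^2dt .
\]
Combining this with \eqref{eq:high} and \eqref{eq:doubling},
\begin{multline*}
\frac{E(\Theta\tau)}{\bar\phi(\Theta\tau)^2}
\le C\Theta^{2b}\exp\Bigl(-\frac{\Theta-1}A\Bigr)Y^2+C\Theta^{2b+1}\\
+\Gamma^C\Theta^{2b}\bigl(\eta^2+\tau^{-\epsilon}\Theta^2\eta^{-b}\bigr)(1+Y^2).
\end{multline*}
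Choose $\Theta$, then $1/\eta$, and then $\tau_0$ to be sufficiently large fixed powers of $\Gamma$. For $\tau\ge\tau_0$, all the lower bounds required of $\tau$ then hold, and the total coefficient of $Y^2$ is at most $1/2$. Hence
\[
E(t)/\bar\phi(t)^2\le\tfrac12Y^2+\Gamma^C\qquad(\Theta\tau_0\le t\le T).
\]
For $t\le\min(\Theta\tau_0,T)$, the same ratio is at most $\Gamma^C$, by \eqref{eq:doubling} and $\|e_t\|\le\|e_0\|\le C\Gamma$. Since $Y$ is finite, we conclude that $Y\le\Gamma^C$, and then $B\le\Gamma^C$. Letting $\delta\to0$ proves the upper bound.

\paragraph{Step IV: the lower bound.}
Letting $\delta\to0$ in \eqref{eq:tailf} gives
\begin{equation}\label{eq:front}
\|S_\tau f_t\|\le\Gamma^{C_2}\,\frac{1+t}\tau\,\phi(\tau)\qquad(t\le T,\ \tau\ge1).
\end{equation}
Take $\tau=2\Gamma^{C_2}(1+t)$. Then
\[
\|e_t\|\ge\|S_\tau e_t\|\ge\phi(\tau)-\|S_\tau f_t\|\ge\tfrac12\phi(\tau)\ge\Gamma^{-C}\phi(t).
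\]
This completes the proof. \qed

\subsection{Structure of the trained kernel}

Write $A\simeq A'$ if $A-A'$ is compact on $L^2(\mu)$. We identify functions with multiplication operators. For $q\in H^r$, put $\mm_q=K^{-1/2}qK^{1/2}$. By (F2), $\|\mm_q\|\le C\|q\|_r$. For smooth $q$, the difference $\mm_q-q=K^{-1/2}[q,K^{1/2}]$ has order $-1$. By density,
\[
\mm_q\simeq q\simeq\mm_q^*\qquad\text{for every }q\in H^r .
\]

\begin{lemma}\label{lem:kernel}
Under full gradient flow, $M=K^{1/2}\widetilde MK^{1/2}$, where $\widetilde M$ is bounded and depends smoothly on $\theta$ in operator norm. Moreover $\widetilde M\simeq\gamma$ and $\partial_t\widetilde M\simeq\dot\gamma$. If $\min\gamma>0$, then $\widetilde M\ge c$ for some $c>0$.
\end{lemma}

\begin{proof}
We have $M=\sum_ip_iKp_i+\sum_jg_j\otimes g_j$, where $g_j=\partial_{\omega_j}\Phi(\omega,u)$. By (F2), the functions $p_i$ and $g_j$ depend smoothly on $\theta$ as elements of $H^r$. Hence
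\[
\widetilde M=\sum_i\mm_{p_i}\mm_{p_i}^*+\sum_jK^{-1/2}g_j\otimes K^{-1/2}g_j ,
\]
and all claims but the last follow. If $\min\gamma>0$, then $p_i/\gamma\in H^r$ and $\sum_i\mm_{p_i}\mm_{p_i/\gamma}=I$. Therefore
\[
\|v\|^2=\sum_i\langle\mm_{p_i/\gamma}v,\mm_{p_i}^*v\rangle\le C\|v\|\langle v,\widetilde Mv\rangle^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}

\paragraph{Part (a).}
We use the approximation method of \cite{birman}. Let $\widetilde A\ge c>0$ be bounded, with $\widetilde A\simeq g$ for a positive continuous function $g$. We claim that the counting function of $A=K^{1/2}\widetilde AK^{1/2}$ satisfies
\begin{equation}\label{eq:weyl}
\lambda^\alpha\,\#\{j:\lambda_j(A)>\lambda\}\longrightarrow\int g^\alpha d\varpi .
\end{equation}
Given $\delta>0$, choose a smooth $g_1>0$ uniformly close to $g$ and a self--adjoint $F$ of finite rank such that
\[
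(1-\delta)g_1\le\widetilde A-F\le(1+\delta)g_1 .
\]
The operator $K^{1/2}g_1K^{1/2}$ has principal symbol $g_1\kappa$. By (F3) and homogeneity of $\kappa$, its counting constant is $\int g_1^\alpha d\varpi$. The term $F$ changes the count by at most $\rank F$. The min--max principle now gives \eqref{eq:weyl} as $\delta\to0$. By Lemma~\ref{lem:kernel}, this applies to $A=M$.

\paragraph{Part (b).}
For small $|s|$, \eqref{eq:weyl} applies to $M+s\dot M$ with $g=\gamma+s\dot\gamma$. Integrating the counting function over $(0,\lambda)$,
\[
F_\lambda(s):=\lambda^{\alpha-1}\tr\min(M+s\dot M,\lambda)\longrightarrow\frac1{1-\alpha}\int(\gamma+s\dot\gamma)^\alpha d\varpi .
\]
For a positive trace--class operator $A$,
\[
\tr\min(A,\lambda)=\min_P\bigl[\lambda\rank P+\tr((I-P)A)\bigr].
\]
The minimum is over orthogonal projectors of finite rank and is attained at $\one(A\ge\lambda)$. Thus $F_\lambda$ is concave, and $\lambda^{\alpha-1}\tr(\one(M<\lambda)\dot M)$ is a supergradient at $s=0$. Supergradients of pointwise convergent concave functions converge wherever the limit is differentiable. Hence
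\[
\lambda^{\alpha-1}\tr(\one(M<\lambda)\dot M)\longrightarrow\frac{\dot Z}{1-\alpha}.
\]
The same argument with $M$ in place of $\dot M$ gives the limit $\alpha Z/(1-\alpha)$. Subtract the resulting asymptotics at the two ends of the shell and divide.

\paragraph{Part (c).}
Put $q=\dot\gamma/\gamma\in H^r$. Then $\dot M-qM=K^{1/2}F K^{1/2}$, where $F=\partial_t\widetilde M-\mm_q\widetilde M$ is compact. By Lemma~\ref{lem:kernel}, $K^{1/2}M^{-1/2}$ extends to a bounded operator. It follows that $\|K^{1/2}\Pi\|$ and $\|K^{1/2}\Pi'\|$ are $O(\sqrt\lambda)$, and so $\|\Pi'\dot M\Pi\|=O(\lambda)$.

Since $\Pi\to0$ strongly, compactness gives $\|FK^{1/2}\Pi\|=o(\sqrt\lambda)$. The same holds for $F^*$, which corresponds to $\dot M-Mq$. With $Q=\Pi'q\Pi$ we obtain
\[
\Pi'\dot M\Pi=QM+o(\lambda)=MQ+o(\lambda).
\]
Suppose that the shells are not adjacent, and by symmetry that $\Pi'$ is the higher one. Then $\|MQ\|\ge c_1\lambda\|Q\|$ and $\|QM\|\le c_2\lambda\|Q\|$ with fixed $c_1>c_2$. Hence $\|Q\|\to0$ and $\|\Pi'\dot M\Pi\|=o(\lambda)$. This also gives the Hilbert--Schmidt bound.

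For adjacent shells, remove from $\Pi$ a boundary band of logarithmic width $\delta$. The preceding argument applies to what remains. By (a), the removed band has rank at most $(C\delta+o(1))\rank\Pi$, and its coupling has norm $O(\lambda)$. Let $\delta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:amp}}

The hypotheses imply Condition~\ref{c:control} with one $\Gamma$ for all $T$. So $\|e_t\|\asymp\phi(t)$, and \eqref{eq:front} holds for all $t$. From now on, constants may depend on the trajectory.

Write $\gamma=\gamma_\infty$, with range in $[\gamma_-,\gamma_+]\subset(0,\infty)$, and define
\[
(\mathcal S_tv)(x)=(S_{\gamma(x)t}v)(x).
\]
This makes sense for $v\in L^2$, because $S_\tau v-v$ is jointly continuous in $(\tau,x)$. Put
\[
v_t^\sharp(x)=\sup_{\gamma_-t/2\le\tau\le\gamma_+t}\bigl(|S_\tau v(x)|+t|KS_\tau v(x)|\bigr).
\]
Bound each supremum by the value at the left endpoint plus the integral of the absolute $\tau$--derivative. By \eqref{eq:spec1},
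\begin{equation}\label{eq:max}
\|v_t^\sharp\|\le C\|S_{\gamma_-t/4}v\| .
\end{equation}
Given $\delta>0$, choose finitely many smooth $\chi_j$ with $\sum_j\chi_j^2=1$, and constants $\gamma_j\in[\gamma_-,\gamma_+]$ with $|\gamma-\gamma_j|\le\delta$ on the support of $\chi_j$. The mean value theorem gives
\begin{equation}\label{eq:patch}
\sum_j\|\chi_j(\mathcal S_tv-S_{\gamma_jt}v)\|^2\le\delta^2\|v_t^\sharp\|^2 .
\end{equation}

\paragraph{Step I: the limiting kernel acts by a local clock.}
We claim that
\begin{equation}\label{eq:clock}
\|\exp(-tM_\infty)-\mathcal S_t\|\longrightarrow0\qquad(t\to\infty).
\end{equation}
Let $\|v\|=1$ and $y(s)=\exp(-sM_\infty)v$. Since $K\le CM_\infty$,
\[
\int_0^\infty\|K^{1/2}y(s)\|^2ds\le C,\qquad \|K^{1/2}y(s)\|\le Cs^{-1/2}.
\]
Put $w_j(t)=\chi_jy(t)-S_{\gamma_jt}(\chi_jv)$. By \eqref{eq:max}, \eqref{eq:patch} and Lemma~\ref{lem:comm}, it suffices to show $\sum_j\|w_j(t)\|^2\le C\delta^2+o(1)$, uniformly in $v$.

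Lemma~\ref{lem:kernel} gives $\mm_{\chi_j}\widetilde M_\infty-\gamma_j\mm_{\chi_j}^*=\chi_j(\gamma-\gamma_j)+F_j$ with $F_j$ compact. By Duhamel's formula,
\[
w_j(t)=-\int_0^tK^{1/2}S_{\gamma_j(t-s)}\bigl[\chi_j(\gamma-\gamma_j)+F_j\bigr]K^{1/2}y(s)\,ds .
\]
The dual of the second identity in \eqref{eq:spec2} is
\[
\Bigl\|\int_0^tK^{1/2}S_{\gamma_j(t-s)}z(s)\,ds\Bigr\|^2\le\frac1{2\gamma_j}\int_0^t\|z(s)\|^2ds .
\]
The terms containing $\chi_j(\gamma-\gamma_j)$ therefore have squared norms summing to at most $C\delta^2$.

For the compact terms, split $F_j=\one(K<\lambda)F_j+\one(K\ge\lambda)F_j$. The first part has arbitrarily small norm for small $\lambda$, so its contribution is small uniformly in $t$. For fixed $\lambda$, the second contributes at most
\[
C\|F_j\|\int_0^t\exp(-\gamma_-\lambda(t-s))\,s^{-1/2}ds ,
\]
which tends to zero. This proves \eqref{eq:clock}.

\paragraph{Step II: freezing the kernel on a late window.}
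Fix $\eta\in(0,1/2)$. For $s\ge\eta t$, let $w(s)=e_s-\exp(-(s-\eta t)M_\infty)e_{\eta t}$. Then
\[
\dot w=-M_\infty w-(M_s-M_\infty)e_s .
\]
By Lemma~\ref{lem:kernel}, $\widetilde M_s\to\widetilde M_\infty$ in norm, and $\widetilde M_s\ge c$ for large $s$. Young's inequality gives
\[
\frac d{ds}\|w\|^2\le C\|\widetilde M_s-\widetilde M_\infty\|^2\|K^{1/2}e_s\|^2
\le-C\|\widetilde M_s-\widetilde M_\infty\|^2\,\dot\LL(s).
\]
Thus $\|w(t)\|=o(\|e_{\eta t}\|)$. Since $\|e_{\eta t}\|\le C\eta^{-b}\phi(t)$, \eqref{eq:clock} yields
\[
\|e_t-\mathcal S_{(1-\eta)t}(f_{\eta t}-f^*)\|=o(\phi(t)).
\]

\paragraph{Step III: the early history is negligible.}
For large $t$, \eqref{eq:max} and \eqref{eq:front} give
\[
\|\mathcal S_{(1-\eta)t}f_{\eta t}\|\le C\|S_{\gamma_-t/4}f_{\eta t}\|\le C\eta\,\phi(t).
\]
Also $\|(\mathcal S_t-\mathcal S_{(1-\eta)t})f^*\|\le\gamma_+\eta\|(f^*)_t^\sharp\|\le C\eta\,\phi(t)$. Here $C$ is independent of $\eta$. Letting $t\to\infty$ and then $\eta\to0$ gives $\|e_t+\mathcal S_tf^*\|=o(\phi(t))$, which is the first assertion.

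Finally, by \eqref{eq:patch}, $\|\mathcal S_tf^*\|$ differs from $(\sum_j\|\chi_jS_{\gamma_jt}f^*\|^2)^{1/2}$ by at most $C\delta\phi(t)$. Under the last hypothesis of the theorem,
\[
t^\beta\sum_j\|\chi_jS_{\gamma_jt}f^*\|^2\longrightarrow\sum_j\gamma_j^{-\beta}\int\chi_j^2\,d\nu .
\]
Letting $\delta\to0$ gives \eqref{eq:amp}. \qed

\subsection{Proof of Theorem~\ref{thm:res}}
\label{app:res}

The gradient of $\LL$ is Lipschitz on bounded sets, and $\|\theta_t-\theta_0\|\le\sqrt{t\LL(0)}$. So the flow exists for all time. Put $D=\|\dot\theta\|^2=-\dot\LL$, and let $\Lambda(T)=\int_0^T\sqrt D\,dt$ be the length of the trajectory.

\paragraph{Step I: an identity path survives training.}
For invertible $g\in\R^{m\times m}$, the network function is unchanged by $(U,V_\ell,R)\mapsto(gU,gV_\ell,Rg^{-1})$. Differentiating at $g=I$ gives
\[
(\nabla_U\LL)U^\top+\sum_\ell(\nabla_{V_\ell}\LL)V_\ell^\top=R^\top\nabla_R\LL .
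\]
Adding the transpose shows that $\dot\Delta=0$. Since $R^\top R\succeq\Delta$, the $n$ largest eigenvalues of $R^\top R$ are at least $\delta_0$. Hence $RR^\top\succeq\delta_0I_n$ at all times.

Let $z=R^\top(RR^\top)^{-1}(1,0,\dots,0)^\top$. Then $|z|^2\le1/\delta_0$, $a\cdot z=1$, and $W_\ell z=0$ for all $\ell$. Adding $sz$ to $h_0$ therefore adds exactly $s$ to the output. So $z\cdot p(x)=1$ for every $x$, with $z$ independent of $x$. It follows that
\begin{equation}\label{eq:floor}
\gamma_t\ge\delta_0,\qquad \|K^{1/2}e\|=\|z\cdot K^{1/2}(pe)\|\le\sqrt{D/\delta_0}.
\end{equation}

\paragraph{Step II: the weights grow at most logarithmically.}
Since $\beta>1$, \eqref{eq:spec2} shows that $f^*\in H^r$. The output is linear in $a$, so by \eqref{eq:floor},
\begin{equation}\label{eq:readout}
\tfrac12\tfrac d{dt}|a|^2=-\langle e,f\rangle=-\|e\|^2-\langle e,f^*\rangle
\le-2\LL+\|f^*\|_r\sqrt{D/\delta_0}.
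\end{equation}
Thus $\int_0^T\LL\le C(1+\Lambda(T))$. Cauchy--Schwarz and integration by parts give
\[
\Lambda(T)^2\le\log(1+T)\int_0^T(1+t)D\,dt\le\log(1+T)\Bigl(\LL(0)+\int_0^T\LL\Bigr).
\]
Together these imply $\Lambda(T)\le C\log(2+T)$.

\paragraph{Step III: the length is finite.}
We have $\|u\|_\rho\le C\|u\|_r\le C\|\theta\|$. Each derivative of the head is bounded by a polynomial in the parameters and the input. With \eqref{eq:floor}, Condition~\ref{c:control} therefore holds with $\Gamma=C\log^C(2+T)$. Theorem~\ref{thm:main} gives
\[
\LL(t)\le C(1+t)^{-\beta}\log^C(2+t).
\]
The bounds $\Lambda(2t)-\Lambda(t)\le\sqrt{t\LL(t)}$ are then summable over dyadic $t$, so $\Lambda(\infty)<\infty$.

The weights converge, and $\Gamma$ can now be chosen independently of $T$. Theorems~\ref{thm:main}, \ref{thm:shift} and~\ref{thm:amp} all apply. Finally $|c(t)|\le C\|\dot\gamma_t\|_\infty\le C\|\dot\theta_t\|$, which is integrable. \qed

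\subsection{Finite embeddings}
\label{app:finite}

Let $P=\one(K\ge1/\tau_*)$ and $T\le\tau_*$. The truncated dynamics are $\dot u=-KP(pe)$, with $Pu=u$ and $-\dot\LL\ge\|K^{1/2}P(pe)\|^2=\|\dot u\|_r^2$.

In the proof of Theorem~\ref{thm:main}, Step~I is unchanged because $P$ is a contraction commuting with $S_\tau$. Step~II is unchanged because $PS_{2\tau}u=S_{2\tau}u$. In Step~III we have $\tau\le\tau_*$, so \eqref{eq:split} remains true with $K^{1/2}P$ in place of $K^{1/2}$. Step~IV is unchanged.

In the proof of Theorem~\ref{thm:res}, \eqref{eq:floor} now bounds $\|K^{1/2}Pe\|$. The right side of \eqref{eq:readout} acquires the term
\[
\|e\|\,\|(I-P)f^*\|\le\LL+\|f^*\|_r^2/(2\tau_*).
\]
The bound $\int_0^T\LL\le C(1+\Lambda(T))$ therefore persists for $T\le\tau_*$. The rest of the argument bounds $\Lambda(\tau_*)$, and hence $\Gamma$, independently of $\tau_*$. \qed

\end{document}
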